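# The Value of the Control Horizon for Cascading Failure in DC Networks with One Supply or One Demand Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study load shedding in a DC network whose overloaded links fail at every epoch. Supply and demand can only be reduced, and the failures must stop within $N$ epochs. We ask how much load a given horizon is guaranteed to save. Suppose that the network has a single supply node or a single demand node, and that with free routing it could deliver $F$ units along routes of mean length at most $\Lambda$, measured in units of the smallest angle limit. Immediate redispatch retains order $F/\Lambda$. We show that, for every integer $j\ge1$, a horizon of $j(F/c_{\min})^{1/j}$ suffices to retain order $F/\Lambda^{1-2^{-j}}$, where $c_{\min}$ is the smallest link capacity. We also construct matching two-terminal networks of unit links. For unit links, fixed $\Lambda$ and large $F$, the worst-case loss factor is therefore a staircase in $\log N/\log F$, with steps $\Lambda^{1/2},\Lambda^{3/4},\Lambda^{7/8},\dots$ up to absolute constants. With two terminals, $j$ distinct load values suffice to reach the $j$-th step. On that step, controls with fewer values are in the worst case no better than immediate redispatch, up to a constant.

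## I. Introduction

When a line of a power network trips, its flow moves to other lines, which may trip in turn. An operator can end this process at once by shedding enough load. It is sometimes better to wait, because the loss of a line can increase the power that the network is able to carry.

Bienstock [2] posed this choice as a finite horizon control problem. Ba and Savla [1] gave exact algorithms for it. In their experiment on the IEEE 39 bus network, the optimal value triples as the horizon grows from one epoch to three, and then levels off. They also prove that shedding once is optimal for parallel networks, and show by example that it is not optimal in general.

These algorithms evaluate one network at a time. We ask what can be promised in advance: *how much load is a horizon of $N$ epochs guaranteed to save, and how many times must the operator shed to save it?* Our benchmark is a load $F$ that the links could deliver if power could be routed freely, along routes of mean length at most $\Lambda$. The *loss factor* is $F$ divided by the optimal residual load. For networks of unit links with a single supply or demand node, fixed $\Lambda$ and large $F$, the answer is as follows, up to absolute constants.

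| Horizon $N=\lceil F^{\nu}\rceil$ | Worst-case loss factor |
|---|---|
| $\nu>1$ | $\Lambda^{1/2}$ |
| $1/2<\nu<1$ | $\Lambda^{3/4}$ |
| $1/3<\nu<1/2$ | $\Lambda^{7/8}$ |
| $1/j<\nu<1/(j-1)$ | $\Lambda^{1-2^{-j}}$ |
| $\nu=0$ | $\Lambda$ |

Thus extending the horizon from $F^{0.49}$ to $F^{0.51}$ improves the guarantee by a power of $\Lambda$. Extending it further to $F^{0.99}$ gains at most a constant.

Earlier work treats the computation of shedding policies [1]–[3], the hardness of finding damaging initial failures [4], and deliberate switching of lines [5], [6], which is not allowed here. We know of no earlier worst-case comparison with free routing that depends on the horizon. The closest argument comes from maximum flow algorithms. Christiano et al. [7] delete edges that carry too much electrical flow, and bound the deleted capacity through the resulting rise in effective resistance. This resembles Griffith's energy balance for cracks [8]. For two terminals, the guarantee in the first row of the table is essentially their argument, and we do not claim it as new. That argument allows the cascade to run for order $F$ epochs.

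Our policy ends the cascade sooner. Every failure uses part of an energy budget, so one of the first $n$ epochs has little overload. At that epoch the policy divides the load by roughly the square root of the largest permitted angle difference. Almost all links are then too lightly loaded for their loss to sustain the cascade, and the remaining budget is $n$ times smaller. Repeating this step gives the table. The matching networks contain a failure front that advances by exactly one section per epoch over a wide range of loads. At each step, the front uncovers a fresh copy of a smaller network of the same kind.

The paper thus makes three contributions. The first is a guarantee for arbitrary weights and capacities, with one supply node and any number of demand nodes, or the reverse. The second is a family of two-terminal networks of unit links that matches it on every step. The third is that, for such networks, the $j$-th step requires exactly $j$ distinct load values in the worst case. The constants are large and have not been optimized. We do not determine the loss factor in the transitions between steps.

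We use the following notation. Inequalities between vectors are entrywise. For a nonnegative vector $v$, $|v|$ is the sum of its entries. For a set $D$ of links, $c(D)$ is its total capacity. We use path decomposition of flows, and the maximum principle, Rayleigh monotonicity and Thomson's principle for resistor networks [9]. The more computational proofs are in the Appendix.

## II. Problem Setup

The model is that of [1].

### A. DC Power Flow Approximation

The network is a multigraph $(\mathcal V,\mathcal E^0)$ with arbitrarily oriented links and node-link incidence matrix $A$. Link $e$ has weight $w_e>0$ and capacity $c_e>0$. Let $c_{\min}:=\min_e c_e$.

For an active link set $\mathcal E\subseteq\mathcal E^0$, a vector $u\in\mathbf R^{\mathcal V}$ is *balanced* if it sums to zero on every component of $(\mathcal V,\mathcal E)$. It then determines a unique flow $f=f(\mathcal E,u)$, zero outside $\mathcal E$, such that
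$$Af=u,\qquad f_e=w_e(A^{\mathrm T}\phi)_e\quad(e\in\mathcal E)$$
for some phase angles $\phi$.

The *angle limit* of link $e$ is $c_e/w_e$. Scaling all weights leaves the flows unchanged, so we normalize the smallest angle limit to $1$. Thus $w_e\le c_e$ for all $e$. For flows $h,h'$, put $\langle h,h'\rangle:=\sum_e h_eh'_e/w_e$, and call $\|h\|^2:=\langle h,h\rangle$ the *energy* of $h$. A network is *uniform* if $w_e=c_e=1$ for all $e$.

### B. Cascading Failure Dynamics

The initial vector $p^0$ is positive at the supply nodes, negative at the demand nodes, and zero elsewhere. The network is *two-terminal* if it has one node of each kind. Let $\operatorname{cube}(p)$ be the set of vectors whose entry at each node $a$ lies between $0$ and $p_a$.

Put $u^{-1}:=p^0$. At epoch $t\ge0$, the operator chooses $u^t\in\operatorname{cube}(u^{t-1})$, balanced for $\mathcal E^t$. The overloaded links then fail:
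$$\mathcal E^{t+1}=\{e\in\mathcal E^t:\ |f_e(\mathcal E^t,u^t)|\le c_e\}.$$

### C. Problem Formulation

A control $(u^0,\dots,u^{N-1})$ is *feasible* if no link fails at epoch $N-1$. Its *residual load* is the total supply in $u^{N-1}$, which is half the objective used in [1]. Let $J_N$ be the supremum of the residual load over feasible controls. It is nondecreasing in $N$, and $J_1$ is the value of immediate redispatch.

**Definition 1.** A *plan* is a vector $g\in\mathbf R^{\mathcal E^0}$ with $|g_e|\le c_e$ for all $e$ and $Ag\in\operatorname{cube}(p^0)$. Its *value* $F$ is the total supply in $Ag$. It has *length at most* $\Lambda$ if $\|g\|^2\le\Lambda F$.

The final flow of a feasible control is a plan, so $J_N$ never exceeds the largest value of a plan. Since $g_e^2/w_e\le|g_e|\,c_e/w_e$, a plan has length at most $\Lambda$ whenever it is a sum of paths along which the angle limits add up to at most $\Lambda$ on average, weighted by flow. In a uniform network with at most $\Lambda F$ links, every plan of value $F$ has length at most $\Lambda$.

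**Example 1.** Following [7], join two terminals by one unit link and by $\Lambda\ge3$ disjoint paths of $\Lambda$ unit links each. Let the initial load be $F=\Lambda$. The long paths form a plan of value $F$ and length at most $\Lambda$. The direct link carries half of any load, so $J_1=2F/\Lambda$. If nothing is shed, only the direct link fails, so $J_2=F$.

### D. Main Results

**Theorem 1.** Suppose that the network has a single supply node or a single demand node, and has a plan of value $F>0$ and length at most $\Lambda$, where $\Lambda\ge1$. Then $J_1\ge F/(8\Lambda)$. Moreover, for every integer $j\ge1$ and every $N\ge j(F/c_{\min})^{1/j}$, some feasible control of horizon $N$ has residual load at least
$$2^{-15}\,\frac{F}{\Lambda^{1-2^{-j}}}. \tag{1}$$
If the network is two-terminal, this control takes at most $j$ distinct values.

**Theorem 2.** There is an absolute constant $C$ with the following property. Let $\Lambda\ge1$, and let $d\ge0$, $N\ge1$ and $F$ be integers with
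$$F\ge\Lambda\,(dN\sqrt\Lambda)^d, \tag{2}$$
read as $F\ge\Lambda$ when $d=0$. Then there is a uniform two-terminal network, with at most $\Lambda F$ links and a plan of value $F$, in which:

(i) $J_N\le CF/\Lambda^{1-2^{-(d+1)}}$;

(ii) every feasible control of horizon $N$ that takes at most $d$ distinct values has residual load at most $CF/\Lambda$.

For integer $F$, let $\rho(F,\Lambda,N)$ be the supremum of $F/J_N$ over uniform networks that have a single supply or demand node, at most $\Lambda F$ links, and a plan of value $F$. Taking $d=j-1$ gives the staircase.

**Corollary 1.** If $N\ge jF^{1/j}$ and (2) holds with $d=j-1$, then
$$C^{-1}\Lambda^{1-2^{-j}}\le\rho(F,\Lambda,N)\le2^{15}\Lambda^{1-2^{-j}}.$$
In particular, this holds for $N=\lceil F^\nu\rceil$ when $1/j<\nu<1/(j-1)$, with $1/0=\infty$, and $F$ is large enough in terms of $\Lambda$ and $\nu$.

The last row of the table follows from the bound on $J_1$ and from Theorem 2(ii) with $d=N=1$.

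**Remark 1.** If a network has at most $k$ supply nodes, or at most $k$ demand nodes, then (1) holds with a further loss of a factor $4k$. Group the paths of $g$ by their endpoint $b$ among these $k$ nodes. This gives plans $g^b$ of values $F_b$, with $\sum_bF_b=F$ and $\sum_b\|g^b\|^2\le\Lambda F$. Some $b$ therefore has $2F_b-\|g^b\|^2/\Lambda\ge F/k$. That plan has value between $F/(2k)$ and $F$, and length at most $2\Lambda$. Apply Theorem 1 with $Ag^b$ in place of $p^0$.

## III. A Multilevel Shedding Policy

This section proves Theorem 1. Replacing $p^0$ by $-p^0$ if necessary, we assume a single demand node $o$.

A *supply vector* is a nonnegative vector on $\mathcal V\setminus\{o\}$. A flow $h$ *routes* $v$ if $Ah$ agrees with $v$ outside $o$. If $h$ routes $v$ and $0\le\sigma\le v$, path decomposition gives a flow $h^\sigma$ that routes $\sigma$, with each $h^\sigma_e$ between $0$ and $h_e$.

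### A. Shedding to an Angle Ceiling

The policy keeps the phase angles bounded by solving a discrete obstacle problem. Let $Q_{\mathcal E}(\phi):=\sum_{e\in\mathcal E}w_e(A^{\mathrm T}\phi)_e^2$. For a supply vector $v$ and a *ceiling* $\theta>0$, define
$$\Phi_\theta(\mathcal E,v):=\max\left\{v^{\mathrm T}\phi-\tfrac12Q_{\mathcal E}(\phi):\ \phi_o=0,\ 0\le\phi\le\theta\right\}. \tag{3}$$
Clearly $0\le\Phi_\theta(\mathcal E,v)\le\theta|v|$, and removing links cannot decrease $\Phi_\theta$.

A maximizer $\phi$ defines the flow $f$ with $f_e=w_e(A^{\mathrm T}\phi)_e$ on $\mathcal E$ and $f_e=0$ elsewhere. Let $v'$ be the restriction of $Af$ to $\mathcal V\setminus\{o\}$. We say that $(\phi,f,v')$ is obtained by *clipping* $v$ on $\mathcal E$ at ceiling $\theta$.

**Lemma 1.** With this notation, the following hold.

(i) We have $0\le v'\le v$, and $\phi_a=\theta$ wherever $v'_a<v_a$. The vector $\phi$ is also a maximizer for $v'$ at every ceiling not below $\theta$, and
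$$\Phi_\theta(\mathcal E,v')=\tfrac12\|f\|^2=\Phi_\theta(\mathcal E,v)-\theta|v-v'|.$$

(ii) For $X\subseteq\mathcal E$,
$$\Phi_\theta(\mathcal E\setminus X,v')\ge\Phi_\theta(\mathcal E,v')+\tfrac12\sum_{e\in X}f_e^2/w_e.$$

(iii) If $0<\theta'\le\theta$, $y\ge v'$ and $\alpha\ge0$, then
$$\Phi_{\theta'}\big(\mathcal E,\,y+\alpha(v-v')\big)\ge\Phi_{\theta'}(\mathcal E,y)+\alpha\theta'|v-v'|.$$

(iv) If $h\in\mathbf R^{\mathcal E^0}$ routes a supply vector $y$, then
$$\Phi_\theta(\mathcal E,y)\le\tfrac12\|h\|^2+\theta\sum_{e\notin\mathcal E}|h_e|.$$

Part (iii) is a form of the comparison principle for obstacle problems [10]. We use it to bound the total amount shed over many epochs. Whenever the policy sheds supply, we *add* supply at the same nodes in a fictitious copy of the network. By (iii), this raises $\Phi$ in the copy, and (iv) limits the total rise.

The simplest instance gives the bound on $J_1$. Let the plan $g$ route $v$. Clip $v$ on $\mathcal E^0$ at $\theta=4\Lambda$, and put $\sigma=v-v'$. Apply (iii) with $y=v$, and (iv) with $h=g+g^\sigma$:
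$$\theta|\sigma|\le\Phi_\theta(\mathcal E^0,v+\sigma)\le2\Lambda F.$$
Hence $|v'|\ge F/2$. The control $Af/\theta$ creates angle differences of at most $1$, so it overloads no link. Therefore $J_1\ge F/(8\Lambda)$.

If $\Lambda^{2^{-j}}<4$, holding this control already achieves (1). From now on we assume $\Lambda^{2^{-j}}\ge4$.

### B. The Policy

Let $n:=\lceil(F/c_{\min})^{1/j}\rceil$. The policy has levels $i=1,\dots,j$. Each has a scale $\lambda_i$, a budget $M_i$ and a ceiling $\theta_i$:
$$\lambda_i:=2^{-14}\,4^{i-j}\Lambda^{2^{-i}-1},\qquad M_i:=\frac{F}{16\,n^{i-1}},$$
$$\theta_1:=8\Lambda,\qquad\theta_{i+1}:=(1+\epsilon_i)\theta_i,\qquad\epsilon_i:=2^{i-j}.$$
Our assumption gives $1\ge\lambda_1\ge\dots\ge\lambda_j$. Since $\sum_{i<j}\epsilon_i<1$, every ceiling is at most $24\Lambda$. Because $36\cdot24\cdot16\le2^{14}$, substitution gives
$$36\,\theta_{i+1}\lambda_{i+1}^2\le\epsilon_i^2\lambda_i\qquad(i<j). \tag{4}$$

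Start with $i=1$, and let $v^{-1}$ be the supply vector routed by $g$. At epoch $t$, do the following.

1. Clip $v^{t-1}$ on $\mathcal E^t$ at ceiling $\theta_i$, obtaining $(\phi^t,f^t,v^t)$. For each level $k$, let $\mu_k^t$ be the sum of $\lambda_k|f^t_e|$ over the links with $\lambda_k|f^t_e|>c_e$.
2. While $i<j$ and $\mu^t_i\le M_{i+1}$, increase $i$ by one.
3. Apply $u^t=\lambda_iAf^t$. If no link fails, hold this control from now on.

The *level of epoch $t$* is the value of $i$ in step 3. The control is admissible, because the scales and the vectors $v^t$ never increase and $f^t$ is supported on $\mathcal E^t$. Its DC flow is $\lambda_if^t$. Thus $\mu_i^t$ is the total flow on the links that fail at an epoch $t$ of level $i$.

**Lemma 2.** For every $i$, the sum of $\mu_i^t$ over the epochs of level $i$ is at most $M_i$.

*Proof.* Let $\tau,\dots,T-1$ be an initial run of the epochs of some level $k$. Let $\mu$ be the sum of $\mu_k^t$ over this run, and let $D:=\mathcal E^\tau\setminus\mathcal E^T$. Let $S$ be the sum of $(f^t_e)^2/w_e$ over $e\in D$, where $t$ is the epoch at which $e$ fails. At that epoch $\lambda_k|f_e^t|>c_e\ge w_e$, so
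$$c(D)\le\mu\le\lambda_k^2S. \tag{5}$$

*Level $k=1$.* Here $\tau=0$. Summing Lemma 1(i) and (ii) over the run gives
$$\tfrac12S\le\Phi_{\theta_1}(\mathcal E^T,v^{T-1})+\theta_1|v^{-1}-v^{T-1}|\le\theta_1F.$$
Hence $\mu\le16\Lambda\lambda_1^2F\le M_1$.

*Level $k=i+1$.* The level was raised from $i$ at epoch $\tau$, so $\phi^\tau\le\theta_i$ and $\mu_i^\tau\le M_{i+1}$. Write $\theta=\theta_{i+1}$ and $\epsilon=\epsilon_i$, and put
$$\sigma:=v^\tau-v^{T-1},\qquad P:=\sum_{e\in D}|f^\tau_e|.$$
By Lemma 1(i), $\phi^\tau$ is a maximizer for $v^\tau$ at ceiling $\theta$, and $\Phi_\theta(\mathcal E^\tau,v^\tau)=\frac12\|f^\tau\|^2$. Summing (i) and (ii) over the run gives
$$\Phi_\theta(\mathcal E^T,v^\tau-\sigma)\ge\tfrac12\|f^\tau\|^2+\tfrac12S-\theta|\sigma|. \tag{6}$$
Next apply (iii) at the epochs $\tau<t<T$, with $\theta'=\theta$, $\alpha=\epsilon$ and $y=v^\tau+\epsilon(v^\tau-v^{t-1})$. Since failures cannot decrease $\Phi_\theta$,
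$$\Phi_\theta(\mathcal E^T,v^\tau+\epsilon\sigma)\ge\tfrac12\|f^\tau\|^2+\epsilon\theta|\sigma|. \tag{7}$$

Let $h:=(f^\tau)^\sigma$. Then
$$\|h\|^2\le\langle f^\tau,h\rangle=\sigma^{\mathrm T}\phi^\tau\le\theta_i|\sigma|.$$
Bounding the left side of (7) by Lemma 1(iv), with the flow $f^\tau+\epsilon h$, gives
$$\epsilon\theta|\sigma|\le(\epsilon+\epsilon^2/2)\,\theta_i|\sigma|+(1+\epsilon)\theta P.$$
As $\theta=(1+\epsilon)\theta_i$ and $\epsilon\le1$, it follows that $|\sigma|\le8P/\epsilon^2$.

Now bound the left side of (6) by (iv), with the flow $f^\tau-h$. This flow is no larger than $f^\tau$ in absolute value on any link, so
$$S\le2\theta(|\sigma|+P)\le18\theta P/\epsilon^2.$$
By (4) and (5), $\mu\le\lambda_iP/2$.

Finally, each link of $D$ either satisfies $\lambda_i|f^\tau_e|\le c_e$ or is counted in $\mu_i^\tau$. Therefore
$$2\mu\le\lambda_iP\le c(D)+\mu_i^\tau\le\mu+M_{i+1},$$
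which gives $\mu\le M_{i+1}$. ∎

### C. Proof of Theorem 1

*Duration.* By step 2, every epoch of level $i<j$ has $\mu_i^t>M_i/n$. Every epoch of level $j$ with a failure has $\mu_j^t>c_{\min}\ge M_j/n$. By Lemma 2, each level contains at most $n-1$ epochs with a failure. The first epoch $T$ without a failure thus satisfies
$$T\le j(n-1)<j(F/c_{\min})^{1/j}\le N,$$
and the control is feasible.

*Residual load.* Let $D:=\mathcal E^0\setminus\mathcal E^T$. If $n=1$, then $D$ is empty. Otherwise $c(D)\le\sum_iM_i\le F/8$.

Put $\sigma:=v^{-1}-v^T$. Apply Lemma 1(iii) at the epochs $t=0,\dots,T$, with $\theta'=\theta_1$, $\alpha=1$ and $y=2v^{-1}-v^{t-1}$. Then apply (iv) with the flow $g+g^\sigma$:
$$\theta_1|\sigma|\le\Phi_{\theta_1}(\mathcal E^T,v^{-1}+\sigma)\le2\Lambda F+2\theta_1c(D).$$
Hence $|\sigma|\le F/2$. The residual load is at least $\lambda_jF/2$, which is (1).

*Two terminals.* The paths of $g$ that avoid $D$ carry at least $7F/8$, with energy at most $\Lambda F$. By Thomson's principle, the effective resistance between the terminals never exceeds $(64/49)\Lambda/F$. Since $|v^t|\le F$, the angle $\phi^t$ at the supply node stays below $\theta_1$. By Lemma 1(i), clipping never sheds anything. The control therefore takes its values among $\lambda_1Ag,\dots,\lambda_jAg$. ∎

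**Remark 2.** Given the plan, the policy solves one convex quadratic program with box constraints per epoch. It does not search over future topologies.

## IV. Networks That Match the Guarantee

This section proves Theorem 2. All links are unit links, so a link fails exactly when its angle difference exceeds $1$. Fix integers $L>2\cdot10^4$ and $N\ge1$. Until Section IV-D, also fix an integer $d\ge1$.

A *block* is a subnetwork that meets the rest of the network only at two terminals and has no supply or demand inside. Its *voltage* is the angle difference between its terminals. A block acts on the rest of the network as one link whose weight is its effective conductance. Failures cannot increase this conductance.

### A. Cables, Fuses and Gates

A *cable* of integer weight $k$ consists of $kL$ internally disjoint paths of $L$ links each. It has conductance $k$, contains $kL^2$ links, and survives any voltage up to $L$. A *fuse* of weight $k$ consists of $k$ parallel links. It fails entirely when its voltage exceeds $1$.

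A *site* $a$ is a pair of nodes $a^+,a^-$. We join two sites by two copies of a cable or fuse, in one of two ways:

- a *straight* connection joins $a^+$ to $b^+$, and $a^-$ to $b^-$;
- a *crossed* connection joins $a^+$ to $b^-$, and $a^-$ to $b^+$.

A *gate* of weight $k$ is a straight cable together with a crossed fuse, both of weight $k$. This is a balanced Wheatstone bridge. If the angles at the two sites are $\pm\psi_a$ and $\pm\psi_b$, the flow out of $a^+$ through the gate is
$$k(\psi_a-\psi_b)+k(\psi_a+\psi_b)=2k\psi_a. \tag{8}$$
An intact gate therefore hides each site from the other. The failure of its fuse couples them.

### B. A Front with Constant Speed

Let $H$ be a block, given with a positive integer $\kappa(H)$ that bounds its conductance. Let $K$ be an integer with $6\le K\le\sqrt L$, and put $\gamma:=6d\,\kappa(H)$.

**Definition 2.** The *carrier* $\mathcal C(K,H)$ is a block with terminals $s^\pm$. Its other sites are $a_{-K},\dots,a_N$, and $b_i,q_i$ for $0\le i<N$. It contains:

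1. a straight cable of weight $\gamma$, called a *feed*, from $s$ to every $a_i$ and every $b_i$;
2. a straight cable of weight $\gamma K^2$ between $a_i$ and $a_{i+1}$, for $i<0$;
3. for $0\le i<N$, *section* $i$, made of a gate between $a_i$ and $a_{i+1}$, a straight fuse between $a_i$ and $b_i$, and a gate between $b_i$ and $q_i$, all of weight $\gamma K^2$;
4. for $0\le i<N$, a copy $H_i$ of $H$ with terminals $q_i^\pm$.

The conductance of the carrier is at most the total weight of the feeds at $s^+$. We accordingly set $\kappa(\mathcal C(K,H)):=\gamma(K+2N+1)$. By the maximum principle, no cable fails while the voltage of the carrier is at most $L$.

The carrier is in *state* $t$ if, outside the copies of $H$, exactly the fuses of sections $0,\dots,t-1$ have failed, and every $H_i$ with $i\ge t-1$ is intact. An intact carrier is in state $0$.

**Lemma 3.** Suppose that a carrier has voltage $U\ge0$ and that its cables are intact.

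(i) If it is in state $t<N$ and $24K<U\le\min\{2K^2,L\}$, then it is in state $t+1$ at the next epoch.

(ii) If all fuses of section $i$ have failed, the voltage of $H_i$ lies between $(1-\frac1{2d})U$ and $U$.

Within the range in (i), a higher load does not make the front move faster. To stop the front, the operator must leave this range. At that moment, the most recently uncovered copy of $H$ is still intact.

### C. Nested Carriers

Put $L_0:=L$ and $L_{i+1}:=100\sqrt{L_i}$, so that
$$L_i=10^4\,(L/10^4)^{2^{-i}}. \tag{9}$$
Let $r\ge1$ be the first index with $L_r\le2\cdot10^4$. For $0\le i<r$, define the *range* $I_i:=(L_{i+1},L_i]$ and the integer $K_i:=\lfloor\sqrt{L_i}\rfloor\ge100$. Then
$$x\in I_i,\ \ x/4\le U\le x\quad\Longrightarrow\quad24K_i<U\le\min\{2K_i^2,L\}. \tag{10}$$

Let $B_0$ be a single link, with $\kappa(B_0):=1$. For $1\le k\le d$, let $B_k$ be the parallel connection of the carriers $\mathcal C(K_i,B_{k-1})$, $0\le i<r$. Let $\kappa(B_k)$ be the sum of their values of $\kappa$.

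**Lemma 4.** We have $\kappa(B_k)\le(dNL)^k$, and $B_k$ has at most $4L^3\kappa(B_k)$ links.

Put $\eta_k:=\frac12(1-\frac1{2d})^{d-k}$. Bernoulli's inequality gives $\eta_k\ge1/4$.

**Lemma 5.** Let $0\le k\le d$, $0\le\tau<N$, and $L\ge x_\tau\ge\dots\ge x_{N-1}>L_r$. Suppose that a copy of $B_k$ is intact at epoch $\tau$, and that its voltage at each epoch $t=\tau,\dots,N-1$ lies in $[\eta_kx_t,x_t]$. If none of its links fails at epoch $N-1$, then $x_\tau,\dots,x_{N-1}$ meet at least $k+1$ ranges.

*Proof.* We use induction on $k$. The case $k=0$ is immediate.

Let $k\ge1$ and $x_\tau\in I_i$. By (10) and Lemma 3(i), the carrier $\mathcal C(K_i,B_{k-1})$ loses the fuses of one section at every epoch for which $x_t\in I_i$. It has $N$ sections, and nothing fails at epoch $N-1$. Hence there is a first epoch $\tau'\le N-1$ with $x_{\tau'}\notin I_i$.

At epoch $\tau'$, the carrier is in state $\tau'-\tau\ge1$. The copy of $B_{k-1}$ with index $\tau'-\tau-1$ is intact, and the fuses of its section have failed. By Lemma 3(ii), its voltage lies in $[\eta_{k-1}x_t,x_t]$ from then on. By induction, $x_{\tau'},\dots,x_{N-1}$ meet at least $k$ ranges. None of these is $I_i$, because the sequence is nonincreasing. ∎

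### D. Proof of Theorem 2

It remains to prevent the operator from using voltages above $L$. We use a block modeled on Roughgarden's Braess graphs [11].

A *trap* has a *spine*, which is a path $y_0,y_1,\dots,y_{4L-1}$ between its terminals. For $1\le i<2L$, it has one *lead* from $y_0$ to $y_{2i}$, and one from $y_{2i-1}$ to $y_{4L-1}$. Each lead is a separate path of $32L^2$ links. The trap has at most $128L^3$ links. It contains $2L$ link-disjoint paths between its terminals, one through each link $y_{2i}y_{2i+1}$.

**Lemma 6.** An intact trap that carries a load $z>2$ has its terminals disconnected at the next epoch.

*Proof.* The voltage of the trap is at most $4Lz$. Each lead thus carries at most $z/(8L)$, and all leads together carry at most $z/2$. Regard each lead as one resistor. The cut between $\{y_0,\dots,y_i\}$ and the other spine nodes is crossed only by leads and by the link $y_iy_{i+1}$. Every spine link therefore carries at least $z/2>1$ and fails. The leads join only spine nodes of equal parity, and the terminals have opposite parity. ∎

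We now prove the theorem. Put $L:=\lfloor\sqrt{\Lambda/132}\rfloor$. If $L\le2\cdot10^4$, then $\Lambda$ is bounded by an absolute constant, and $F$ parallel links with initial load $F$ suffice. So assume $L>2\cdot10^4$.

*The network.* Let $F'$ be the least multiple of $2L$ that is at least $F$, and put $G:=F'/L^2$. By (2), $F\ge\Lambda\ge2L$, so $F'\le2F$. Between the supply node and the demand node, connect two blocks in series:

1. $F'/(2L)$ traps in parallel;
2. $B_d$ in parallel with a *bypass* of $F'$ internally disjoint paths of $L^2$ links each.

For $d=0$, $B_0$ is again a single link. The initial load is $F$. Both blocks contain $F'$ link-disjoint paths, so there is a plan of value $F$.

The bypass has conductance $G$. By (2) and Lemma 4, $\kappa(B_d)\le F/\Lambda\le G$. The number of links is at most
$$64L^2F'+L^2F'+4L^3G\le66L^2F'\le\Lambda F.$$

*The controls.* Consider a feasible control with loads $z_0\ge\dots\ge z_{N-1}>0$, and put $x_t:=z_t/G$. The traps share $z_0$ equally. If $z_0>F'/L$, Lemma 6 shows that the failures at epoch $0$ separate supply from demand. This contradicts feasibility if $N=1$, and contradicts $z_{N-1}>0$ otherwise. Hence $x_t\le L$ for all $t$.

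The second block carries $z_t$ at epoch $t$. While the bypass is intact, this block has conductance between $G$ and $2G$, so its voltage lies in $[x_t/2,x_t]$. This voltage is at most $L$, so the bypass stays intact throughout.

Lemma 5 with $k=d$ now leaves two possibilities. The same alternative holds trivially when $d=0$.

- We have $x_{N-1}\le L_r\le2\cdot10^4$.
- The sequence $x_0,\dots,x_{N-1}$ meets at least $d+1$ ranges. The control then takes at least $d+1$ values, and by (9), $x_{N-1}\le L_d\le10^4\Lambda^{2^{-(d+1)}}$.

Finally, $L^2\ge\Lambda/528$, so $z_{N-1}=Gx_{N-1}\le1056\,(F/\Lambda)\,x_{N-1}$. Both (i) and (ii) follow. ∎

**Remark 3.** A *one-shot* control in the sense of [1] holds $p^0$, sheds once, and then holds the new value. In the network just built, positive residual load requires $z_0<F$, so such a control must be constant. Take $\Lambda$ large, $d=1$, $F\ge9\Lambda^3$ and $N=\lceil2\sqrt F\rceil$, so that (2) holds. Every one-shot control retains at most $CF/\Lambda$. By Theorem 1, a control with two values retains at least $2^{-15}F/\Lambda^{3/4}$. The advantage of shedding twice over shedding once is thus unbounded, even on uniform two-terminal networks.

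## V. Conclusions and Future Work

For uniform networks with a single supply or demand node, fixed $\Lambda$ and large $F$, the worst-case value of the horizon changes in steps. The step that begins at $jF^{1/j}$ epochs has loss factor of order $\Lambda^{1-2^{-j}}$. For two terminals, it requires $j$ distinct load values in the worst case. The guarantee itself holds for arbitrary weights and capacities.

Two questions remain. First, our bounds leave a transition between the horizons $(F/\Lambda)^{1/j}/(j\sqrt\Lambda)$ and $jF^{1/j}$, in which we have not determined the order of the loss factor. Second, we do not know whether the factor $k$ in Remark 1 can be removed. With many supply nodes and many demand nodes, shedding moves phase angles in both directions, and our use of the comparison principle no longer applies.

## Appendix: Proofs

### A. Proof of Lemma 1

Write $Q=Q_{\mathcal E}$.

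(i) The partial derivative of the objective in (3) at a node $a\ne o$ is $v_a-v'_a$. There are three cases.

- If $0<\phi_a<\theta$, optimality gives $v'_a=v_a$.
- If $\phi_a=\theta$, optimality gives $v'_a\le v_a$. Also $v'_a\ge0$, because $\phi$ is largest at $a$.
- If $\phi_a=0$, optimality gives $v'_a\ge v_a\ge0$. Also $v'_a\le0$, because $\phi$ is smallest at $a$. Hence $v'_a=v_a=0$.

With $v'$ in place of $v$, the objective is concave and stationary at $\phi$. So $\phi$ is a maximizer at every ceiling not below $\theta$. The two identities follow from $v'^{\mathrm T}\phi=Q(\phi)=\|f\|^2$ and $(v-v')^{\mathrm T}\phi=\theta|v-v'|$.

(ii) Evaluate the objective for $(\mathcal E\setminus X,v')$ at $\phi$.

(iii) Let $\psi$ be a maximizer for $\Phi_{\theta'}(\mathcal E,y)$. Obtain $\chi$ by subtracting $\theta-\theta'$ from every entry of $\phi$, and put $\zeta:=\max\{\chi-\psi,0\}$. Then $\zeta_o=0$. The vector $\psi+\zeta=\max\{\psi,\chi\}$ satisfies the constraints at ceiling $\theta'$, and it equals $\theta'$ wherever $\phi=\theta$.

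Comparing link by link gives $Q(\max\{\psi,\chi\})+Q(\min\{\psi,\chi\})\le Q(\psi)+Q(\chi)$. Also, $Q$ is convex and its gradient at $\chi$ is $2Af$. Therefore
$$Q(\psi+\zeta)-Q(\psi)\le Q(\chi)-Q(\chi-\zeta)\le2v'^{\mathrm T}\zeta\le2y^{\mathrm T}\zeta.$$
So $\psi+\zeta$ is also a maximizer for $y$. By (i), it equals $\theta'$ on the support of $v-v'$. Evaluating the objective for $y+\alpha(v-v')$ at $\psi+\zeta$ proves the claim.

(iv) Let $\psi$ satisfy the constraints in (3), and put $\delta:=A^{\mathrm T}\psi$. Since $\psi_o=0$, we have $y^{\mathrm T}\psi=\sum_eh_e\delta_e$. For $e\in\mathcal E$, use $h_e\delta_e-\frac12w_e\delta_e^2\le h_e^2/(2w_e)$. For $e\notin\mathcal E$, use $h_e\delta_e\le\theta|h_e|$. ∎

### B. Proof of Lemma 3

(i) Give $s^\pm$ the angles $\pm U/2$. Replace every cable and every $H_i$ by one link of the same current conductance. The resulting network is symmetric under exchange of $+$ and $-$, and every site is joined to $s$ by cables. By uniqueness, the angles at each site $a$ are $\pm\psi(a)U/2$, with $\psi(s)=1$.

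By (8), $\psi$ is the potential of a resistor network on the sites together with a ground at potential $0$:

- a straight connection outside an intact gate is a link;
- an intact gate joins each of its two sites to ground with twice its weight;
- $H_i$ joins $q_i$ to ground with twice its conductance.

In particular, $0\le\psi\le1$. Divide all weights by $\gamma$. A crossed fuse between $a$ and $b$ has voltage $U(\psi(a)+\psi(b))/2$. A straight fuse has voltage $U|\psi(a)-\psi(b)|/2$.

*Ahead of the front.* For $i\ge t$, the site $q_i$ is joined only to ground. Thus $\psi(q_i)=0$, and $H_i$ stays intact.

The sites $a_i,b_i$ with $i>t$ are joined only to one another, to $s$ with weight $1$, and to ground with weight at least $2K^2$. At the one where $\psi$ is largest, flow balance gives $1-\psi\ge2K^2\psi$. So $\psi<1/(2K^2)$ at all of them. Every fuse in a section $i>t$ thus has voltage below $U/(2K^2)\le1$, and survives.

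*At the front.* The sites $a_{-K},\dots,a_t,b_t$ form a path with links of weight $K^2$. Each has a feed of weight $1$. The only other connections of this path join $a_t$ and $b_t$ to ground, each with weight $2K^2$. Put $\alpha:=\psi(a_t)$ and $\beta:=\psi(b_t)$. The total flow entering through these feeds is
$$I=2K^2(\alpha+\beta).$$
Each link between consecutive sites $a_i$ of the path carries between $0$ and $I$ towards $a_t$. Since $\alpha\le I/(2K^2)$, we get $\psi(a_{t-k})\le(k+\frac12)I/K^2$ for $0\le k<K$. Hence
$$I\ge\sum_{k=0}^{K-1}\big(1-\psi(a_{t-k})\big)\ge K-I/2.$$
This gives $I\ge2K/3$, so $\alpha+\beta\ge1/(3K)$.

Flow balance at $b_t$ gives $3\beta-\alpha=(1-\beta)/K^2\in[0,1/K^2]$. Using $K\ge6$,
$$\beta\ge\frac{\alpha+\beta}4\ge\frac1{12K},\qquad\alpha-\beta\ge\frac1{6K}-\frac1{2K^2}\ge\frac1{12K}.$$
The fuses of section $t$ have voltages at least $U\alpha/2$, $U(\alpha-\beta)/2$ and $U\beta/2$. Each is at least $U/(24K)>1$, so all of them fail. No cable fails, since $U\le L$. The carrier is therefore in state $t+1$.

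(ii) Once the fuses of section $i$ have failed, $H_i$ is in series with four cables between $s^+$ and $s^-$, and this branch has no other connection. The four cables have total resistance
$$\frac2\gamma+\frac2{\gamma K^2}\le\frac3\gamma=\frac1{2d\,\kappa(H)}.$$
The resistance of $H_i$ is at least $1/\kappa(H)$, and may be infinite. Its share of the voltage is thus at least $1/(1+\frac1{2d})\ge1-\frac1{2d}$. ∎

### C. Proof of Lemma 4

Since $L_{r-1}>2\cdot10^4$, (9) gives
$$r\le2^{r-1}<2\log_2(\sqrt L/100)\le\sqrt L/50.$$
Also $K_i+2N+1\le2N\sqrt L$. Therefore
$$\kappa(B_k)\le r\cdot6d\cdot2N\sqrt L\cdot\kappa(B_{k-1})\le dNL\,\kappa(B_{k-1}),$$
which proves the first claim.

The second claim is clear for $k=0$. Let $k\ge1$, and let $\kappa=\gamma(K_i+2N+1)$ be the value assigned to one carrier of $B_k$. Since $K_i^2\le L$, this carrier has:

- $2L^2\kappa$ links in its feeds;
- at most $2L^3\kappa$ links in its other cables;
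- $6N\gamma K_i^2\le3L\kappa$ links in its fuses;
- by induction, at most $4L^3N\kappa(B_{k-1})\le L^3\kappa/3$ links in its copies of $B_{k-1}$.

The total is at most $4L^3\kappa$. Summing over the carriers completes the proof. ∎
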